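# Random Reshuffling as a Midpoint Step: A Short Proof for Smooth Nonconvex Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of Niu's theorem that random reshuffling (RR) converges at the rate $O(T^{-2/3})$ on smooth nonconvex finite sums. The proof keeps the full non-asymptotic bound, whose leading error term does not depend on the number of components. The idea is to label the iterates of an epoch by component instead of by time. Each component precedes any other with probability $1/2$, so each gradient is evaluated, on average, near the midpoint of a full gradient step. One application of the descent lemma then gives the theorem. The original constants are recovered, under a weaker stepsize condition.

## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

with smooth, possibly nonconvex components. In every epoch, RR takes one gradient step on each $f_i$, in a fresh random order. Niu [1, Section 5.4] bounded the expected squared gradient of the Moreau envelope of $f$ at the output of RR. For a constant stepsize $\gamma$ and $T$ epochs, the bound has the order

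$$\frac1{n\gamma T}+\gamma^2+n^3\gamma^3+n^4\gamma^4 .$$

We prove this theorem for variable stepsizes and for every envelope parameter allowed in [1]. Sections 2 and 3 discuss earlier bounds and proofs. The argument in Sections 4 and 5 does not depend on them.

## 2 Comparison of Known Bounds

Each bound in Table 1 is $O(1/(n\gamma T))$ plus the listed error.

| Analysis | Lipschitz Hessians | Order of the error |
|---|---|---|
| arbitrary orderings [2] | not assumed | $n^2\gamma^2$ |
| RR [2, 3] | not assumed | $n\gamma^2$ |
| RR [1], and Section 5 below | assumed | $\gamma^2+n^3\gamma^3+n^4\gamma^4$ |

Table 1: Error in the squared gradient norm of $f$ or of its envelope.

The simple analysis of Mishchenko, Khaled and Richtárik [3, Theorem 4] already gives the exponent $2/3$. It needs fewer assumptions, and its bound is the better one when $\gamma\gg n^{-2}$. However, it does not imply Niu's theorem: for $\gamma\le n^{-3}$ its error is larger by a factor of order $n$. Removing this factor requires a cancellation in the mean of an epoch.

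## 3 Review of Proof Techniques

The proof in [1] adapts the method of HaoChen and Sra [4]. It writes the error of an epoch as a sum of Hessian integrals and splits this sum into three parts. The leading part is split again at the proximal point. The resulting terms are absorbed by a co-coercivity inequality and three applications of the AM–GM inequality.

The underlying cancellation is well known. It appears in the work of Gürbüzbalaban, Ozdaglar and Parrilo [5] and of Smith et al. [6]: to second order in $\gamma$, an epoch started at $x$ ends on average at

$$x-n\gamma\nabla f(x)+\frac{\gamma^2}{2}\sum_{i\ne j}\nabla^2f_i(x)\nabla f_j(x). \tag{2}$$

Nguyen, Phan and Kalagnanam [7] bound the remainder explicitly under the assumptions used here.

The closest argument to ours is that of Li [8], for strongly convex $f$. Li freezes the gradients at the start of the epoch and Taylor-expands about a mean, so that the linear term vanishes. We use both devices. Because Li indexes by position in the epoch, the component and its evaluation point are both random and are dependent, and a coupling lemma is needed to separate them. That longer analysis also gives more in its setting: only $\nabla^2 f$ must be Lipschitz, and the higher-order terms are sharper in $n$.

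Two changes shorten the proof here.

- **We fix the component.** Only its evaluation point is then random, and the mean of that point takes one line to estimate. No coupling, sampling-without-replacement variance formula, or sum of Hessian–gradient products is needed.
- **We compare with the gradient at the midpoint.** This gradient already accounts for the main part of the second-order term in (2), and a triangle inequality compares it with the gradient of the envelope. No terms in $\|\nabla f(x)\|^2$ remain to be absorbed.

## 4 Moreau Envelope

Let $\nabla f$ be $L$-Lipschitz with $L>0$, and let $f^*:=\inf f>-\infty$. For $0<\lambda<1/L$, put

$$e_\lambda f(x):=\min_y\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}\ \ge f^* .$$

As in [1], we follow Davis and Drusvyatskiy [9] in using this function as a potential. We need one standard fact [9, Section 2]: the minimizer $\widehat x$ is unique, and $e_\lambda f$ is continuously differentiable with $\nabla e_\lambda f(x)=(x-\widehat x)/\lambda$.

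Write $p:=\nabla e_\lambda f(x)$. The optimality condition for $\widehat x$ reads

$$p=\nabla f(\widehat x)=\nabla f(x-\lambda p). \tag{3}$$

Now take $y=\widehat x+u$ in the definition of $e_\lambda f(x+u)$. The descent lemma $f(\widehat x+u)\le f(\widehat x)+\langle p,u\rangle+\frac L2\|u\|^2$ gives

$$e_\lambda f(x+u)\le e_\lambda f(x)+\langle p,u\rangle+\frac L2\|u\|^2 . \tag{4}$$

With the convention $e_0f:=f$, both (3) and (4) also hold for $\lambda=0$.

## 5 RR on Smooth Nonconvex Functions

### 5.1 Problem and Assumptions

We study (1) with $f^*>-\infty$, under the three standing assumptions of [1]. For all $i$, $x$ and $y$:

**(A1)** $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.

**(A2)** $f_i$ is twice differentiable and $\|\nabla^2 f_i(x)-\nabla^2 f_i(y)\|\le L_H\|x-y\|$.

**(A3)** $\|\nabla f_i(x)\|\le G$.

We abbreviate $K:=L^2+L_HG$.

### 5.2 Algorithm RR

The input is a point $x_0^0$ and positive stepsizes $\gamma_0,\dots,\gamma_T$. In epoch $t=0,\dots,T$, draw a uniform permutation $\sigma_t$, independent of the past, and compute

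$$x_k^t=x_{k-1}^t-\gamma_t\nabla f_{\sigma_t(k)}(x_{k-1}^t)\quad(1\le k\le n),\qquad x_0^{t+1}=x_n^t .$$

The output is $x_0^{T^*}$, where $T^*\in\{0,\dots,T\}$ is drawn independently with $\mathbb P(T^*=t)$ proportional to $\gamma_t$. All sums over $t$ below run from $0$ to $T$.

### 5.3 Convergence Analysis

**Theorem.** *Assume (A1)–(A3). Let $0<\theta<1$ and $\lambda\ge0$, and suppose that $L\lambda\le\theta$ and $Ln\gamma_t\le\theta$ for all $t$. Then*

$$\mathbb E\|\nabla e_\lambda f(x_0^{T^*})\|^2\le
\frac{e_\lambda f(x_0^0)-f^*+c_2\,n\sum_t\gamma_t^3+c_3\,n^5\sum_t\gamma_t^5+c_4\,n^4\sum_t\gamma_t^4}{c_1\,n\sum_t\gamma_t}, \tag{5}$$

*where*

$$c_1=\frac{1-\theta}2,\qquad c_2=\frac{L^2G^2}{4(1-\theta)},\qquad c_3=\frac{K^2G^2}{4(1-\theta)},\qquad c_4=\frac{L^3G^2}8 .$$

**Proof.** Fix an epoch $t$ and condition on its starting point $x=x_0^t$. Put $\gamma=\gamma_t$, $h=n\gamma$ and $p=\nabla e_\lambda f(x)$. Let

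$$z:=x-\tfrac h2\nabla f(x)$$

be the midpoint of a full gradient step. Let $y_i$ be the point at which $\nabla f_i$ is evaluated in this epoch, and write $j\prec i$ if $f_j$ is visited before $f_i$. Then

$$y_i=x-\gamma\sum_{j\prec i}\nabla f_j(y_j),\qquad x_0^{t+1}=x-hv,\qquad v:=\frac1n\sum_i\nabla f_i(y_i).$$

By (A3), the $k$th evaluation point lies within $(k-1)\gamma G$ of $x$. With (A1), this gives

$$\|y_i-x\|\le Gh,\qquad \frac1n\sum_j\|\nabla f_j(y_j)-\nabla f_j(x)\|\le\tfrac12LGh. \tag{6}$$

The variance $\operatorname{Var}Y:=\mathbb E\|Y-\mathbb EY\|^2$ is at most the mean squared distance from $Y$ to any fixed point. So (6) implies $\operatorname{Var}y_i\le G^2h^2$ and $\operatorname{Var}v\le\frac14L^2G^2h^2$.

**(a) The mean of $v$ is close to $\nabla f(z)$.** By (6), the point $y_i$ lies within $\frac12LGh^2$ of $x-\gamma\sum_{j\prec i}\nabla f_j(x)$. Since $\mathbb P(j\prec i)=\frac12$ for $j\neq i$, the latter point has mean

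$$x-\frac\gamma2\sum_{j\ne i}\nabla f_j(x)=z+\frac\gamma2\nabla f_i(x).$$

Hence $\|\mathbb Ey_i-z\|\le\frac G2(\gamma+Lh^2)$. Expand $\nabla f_i(y_i)$ about $\mathbb Ey_i$. The linear term has mean zero, and by (A2) the remainder has norm at most $\frac{L_H}2\|y_i-\mathbb Ey_i\|^2$. Therefore

$$\|\mathbb E\nabla f_i(y_i)-\nabla f_i(z)\|\le\frac{L_H}2\operatorname{Var}y_i+L\|\mathbb Ey_i-z\|\le\frac G2(L\gamma+Kh^2)=:b .$$

Averaging over $i$ gives $\|\mathbb Ev-\nabla f(z)\|\le b$.

**(b) The gradient $\nabla f(z)$ is close to $p$.** By (3), $\|\nabla f(x)-p\|\le L\lambda\|p\|\le\|p\|$. Using (3) again,

$$\|\nabla f(z)-p\|\le L\big\|\lambda p-\tfrac h2\nabla f(x)\big\|\le L\big(|\lambda-\tfrac h2|+\tfrac h2\big)\|p\|=L\max\{\lambda,h-\lambda\}\|p\|\le\theta\|p\|.$$

Together with (a) and the convexity of the square, this yields

$$\|\mathbb Ev-p\|^2\le(\theta\|p\|+b)^2\le\theta\|p\|^2+\frac{b^2}{1-\theta}. \tag{7}$$

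**(c) Descent.** Apply (4) with $u=-hv$. Then use, in order, $Lh\le1$, inequality (7), and $b^2\le\frac12G^2(L^2\gamma^2+K^2h^4)$:

$$\begin{aligned}
\mathbb E\,e_\lambda f(x_0^{t+1})-e_\lambda f(x)
&\le-h\langle p,\mathbb Ev\rangle+\tfrac12Lh^2\big(\|\mathbb Ev\|^2+\operatorname{Var}v\big)\\
&\le\tfrac h2\big(\|\mathbb Ev-p\|^2-\|p\|^2\big)+c_4h^4\\
&\le-c_1h\|p\|^2+\frac{hb^2}{2(1-\theta)}+c_4h^4\\
&\le-c_1h\|p\|^2+c_2h\gamma^2+c_3h^5+c_4h^4 .
\end{aligned}\tag{8}$$

Take total expectations, sum over $t$, and use $e_\lambda f\ge f^*$. Dividing by $c_1n\sum_t\gamma_t$ gives (5). $\square$

### 5.4 Convergence Rate

Take $\theta=\frac12$ and $0\le\lambda\le1/(2L)$. This range includes the value $\lambda=1/(4L)$ used in [1]. It also includes $\lambda=0$, for which the theorem bounds $\nabla f$ itself.

Let $\Delta:=e_\lambda f(x_0^0)-f^*$ and $\gamma_t\equiv\alpha(T+1)^{-1/3}$ with $\alpha>0$. For $T+1\ge(2Ln\alpha)^3$, inequality (5) becomes

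$$\mathbb E\|\nabla e_\lambda f(x_0^{T^*})\|^2\le
\frac{4\Delta/(n\alpha)+2L^2G^2\alpha^2}{(T+1)^{2/3}}+\frac{L^3G^2n^3\alpha^3}{2(T+1)}+\frac{2K^2G^2n^4\alpha^4}{(T+1)^{4/3}} .$$

For fixed $\alpha$, this is $O(T^{-2/3}+n^3T^{-1}+n^4T^{-4/3})$.

### 5.5 Further Discussions

**The original statement and constants.** For $\widehat\rho>\rho>L$, Niu's theorem is (5) with $\lambda=1/\widehat\rho$ and with $(c_1,c_2,c_3,c_4)$ replaced by $(\widehat\rho^{-2}C_1,C_2,C_3,C_4)$.¹ Writing $\mu=\widehat\rho-\rho$ and $m=\frac{\mu(L+1)}{\mu+L+1}$, these constants are

$$C_1=\frac{\widehat\rho\, m}4,\qquad C_2=\frac{\widehat\rho L^2G^2}{4m},\qquad C_3=\frac{L^4G^2}{4m},\qquad C_4=\frac{\widehat\rho\, G^2(L^2+2L_HG)}4 .$$

The proof in [1] imposes two stepsize conditions:

$$\text{(A4)}\quad n\gamma_t<\frac2{3(\mu+L+1)},\qquad\qquad
\text{(A5)}\quad n\gamma_t<\frac m{L\widehat\rho+LL_HG/\widehat\rho+6L_HG}.$$

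To recover exactly these constants, take $\theta=1-m/\widehat\rho$. Since $0<m<\mu$ and $\widehat\rho>\mu+L$, we have $L/(\mu+L)<\theta<1$. Both $\lambda$ and, by (A4), $n\gamma_t$ are less than $1/(\mu+L)$, so our theorem applies. Condition (A5) gives $Kn\gamma_t\le m$. Thus

$$c_1=2\widehat\rho^{-2}C_1,\qquad c_2=C_2,\qquad c_3\,n\gamma_t+c_4\le\tfrac14\widehat\rho KG^2+\tfrac18L^3G^2\le2C_4 .$$

The denominator of (5) is therefore twice Niu's, and the numerator is at most twice Niu's. The original inequality follows, even with its $C_3$ term deleted.

**Arbitrary stepsizes.** Conditions (A4) and (A5) do not appear in the statement in [1]. Our stepsize condition can also be dropped, at the cost of a larger $c_3$. By (3) and (A3), $\|\nabla e_\lambda f\|\le G$ everywhere. So an epoch with $Lh>\theta$ satisfies

$$e_\lambda f(x_0^{t+1})-e_\lambda f(x)+c_1h\|p\|^2\le\tfrac32G^2h\le\tfrac32G^2(L/\theta)^4h^5 .$$

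After $\frac32G^2(L/\theta)^4$ is added to $c_3$, the final bound in (8), and hence (5), holds for all positive stepsizes. The summability hypotheses of [1] are not needed.

**Other orderings.** The proof uses the law of the permutation only through $\mathbb P(j\prec i)=\frac12$, conditionally on the past. The theorem therefore also holds if each epoch tosses one fair coin to choose between a fixed order and its reverse. Other uses of reversed orders are studied in [7, 10].

---

¹ In [1] the initial envelope value is written $f_{1/\widehat\rho}(x_0)$, and (A3) enters the theorem through the constants. The sums there are printed from $t=1$, which we read as a misprint for $t=0$. The first epoch cannot be omitted: take $f_{1,2}(x)=-\cos x\pm x$, $x_0^0=0$, $T=1$ and a small fixed $\gamma_0$, and let $\gamma_1\to0$. The left side has order $\gamma_1$, while the right side would be $O(\gamma_1^2)$.
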